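# A Short Proof of Asymptotic Optimality for Gamified Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Degenne, Ménard, Shang and Valko (2020) proved that two game-based algorithms, LinGame and LinGame-C, are *asymptotically optimal* for fixed-confidence *pure exploration* in *linear bandits*. We give a short proof of their theorem, for the same algorithms and the same general problem. First, we view the square root of the agent's cumulative gain as a Euclidean seminorm, so that the cost of not knowing the parameter reduces to two triangle inequalities. Second, we apply the resulting bound to right and wrong answers alike, which handles both algorithms together. Finally, we obtain one pathwise bound on the stopping time and take its expectation. The proof needs no minimax theorem, no log-determinant potential and no condition on the regularization parameter.

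## 1 Introduction

In pure exploration, an agent samples the arms of a bandit to answer a question about their means, and is judged by how many samples it needs. This cost is governed by a zero-sum game in which the agent picks the experiments and nature picks a confusing parameter (Chernoff, 1959). Garivier and Kaufmann (2016) attained the optimal cost for best-arm identification (BAI). Degenne, Koolen and Ménard (2019) attained it by letting online learners play the game. Degenne, Ménard, Shang and Valko (2020), henceforth DMSV, carried that method to linear bandits. Their main theorem is the subject of this paper.

**Linear bandits.** A set $\mathcal A\subset\mathbb R^d$ of $A$ arms spans $\mathbb R^d$, and each arm has norm at most $L$. In round $t$ the agent pulls $a_t\in\mathcal A$ and sees $Y_t=\langle\theta,a_t\rangle+\varepsilon_t$, where $\varepsilon_t\sim\mathcal N(0,1)$ is independent of the past.

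**Pure exploration for linear bandits.** The unknown $\theta$ lies in a known set $\mathcal M$ whose elements have norm at most $M$. The question is a non-constant map $i^\star:\mathcal M\to\mathcal I$ into a set of $I$ answers. For instance, BAI asks for $i^\star(\theta)=\arg\max_a\langle\theta,a\rangle$. No convexity is assumed.

**$\delta$-correctness.** An algorithm stops after $\tau_\delta$ pulls and outputs an answer $\hat\imath$. It is *$\delta$-correct* if, under every $\theta\in\mathcal M$, it stops almost surely and errs with probability at most $\delta$. Its *sample complexity* is $\mathbb E_\theta[\tau_\delta]$.

**Contributions.** **1)** We prove Theorem 2 of DMSV for both of their algorithms with four short lemmas, where their sample complexity analysis has twenty. We import only the confidence ellipsoid of ridge regression and the regret bound of AdaHedge, both of which they also import. **2)** The proof covers every regularization parameter $\eta>0$ and gives an explicit rate for the second-order term.

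## 2 Asymptotic Optimality

**Alternative.** Let $\mathcal M_i$ be the closure of the set of parameters with answer $i$. The *alternative* to $i$ is $\neg i=\bigcup_{j\ne i}\mathcal M_j$. Taking closures changes none of the infima below and ensures that they are attained. With $b=2LM$, we have $|\langle\xi-\lambda,a\rangle|\le b$ for all $\xi,\lambda\in\overline{\mathcal M}$ and $a\in\mathcal A$.

For nonnegative weights $w$ on the arms, write $V_w=\sum_a w^a aa^\top$. Write $\|x\|_V^2=x^\top Vx$, and let $\Sigma_k$ be the set of probability vectors with $k$ coordinates.

**Lower bound.** The *characteristic time* is given by
$$T^\star(\theta)^{-1}=\max_{w\in\Sigma_A}\ \min_{\lambda\in\neg i^\star(\theta)}\tfrac12\|\theta-\lambda\|_{V_w}^2 .$$
Every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge T^\star(\theta)$ (DMSV, Theorem 1). An algorithm that matches this bound is called *asymptotically optimal*. We do not use the lower bound.

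We assume $T^\star(\theta)<\infty$ on $\mathcal M$, as DMSV do implicitly. This is necessary. Otherwise some $\theta$ is a limit of parameters with other answers. The law of the first $t$ observations is continuous in the parameter in total variation, so a $\delta$-correct algorithm would have $\mathbb P_\theta(\tau_\delta\le t,\ \hat\imath=i^\star(\theta))\le\delta$ for all $t$. That is impossible for $\delta<1/2$.

**Optimal weights.** From now on, fix $\theta\in\mathcal M$ and write $i^\star=i^\star(\theta)$ and $\gamma=2/T^\star(\theta)$. All we need about the game is its definition: there is $w_\star\in\Sigma_A$ with
$$\|\theta-\lambda\|_{V_{w_\star}}^2\ge\gamma\qquad\text{for all }\lambda\in\neg i^\star. \tag{1}$$

## 3 Algorithm

We recall the two algorithms of DMSV in a common notation.

### 3.1 Notations

**Counts and estimator.** Let $N_t^a$ be the number of pulls of $a$ in rounds $1,\dots,t$, and let $K=AI$. For $\eta>0$, set $H_t=V_{N_t}+\eta I_d$ and $\hat\theta_t=H_t^{-1}\sum_{s\le t}Y_sa_s$. The threshold and the exploration function are
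$$\beta(t,\delta)=\left(\sqrt{\log\tfrac1\delta+\tfrac d2\log\big(1+\tfrac{tL^2}{\eta d}\big)}+\sqrt{\tfrac\eta2}\,M\right)^2,\qquad h(t)=\beta(t,t^{-3}). \tag{2}$$
Both increase with $t$.

**Fact 1** (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020, Theorem 20.5, with $\det H_t\le(\eta+tL^2/d)^d$). *For any sampling rule and $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\|\hat\theta_t-\theta\|_{H_t}^2<2\beta(t,\delta)$ for all $t\ge0$.*

**Ellipsoids and widths.** The ellipsoid of round $t$ and its half-width along arm $a$ are
$$\mathcal C_t=\{\xi\in\mathbb R^d:\|\xi-\hat\theta_{t-1}\|_{H_{t-1}}^2\le2h(t)\},\qquad c_t^a=\sqrt{2h(t)}\,\|a\|_{H_{t-1}^{-1}}.$$
By the Cauchy–Schwarz inequality,
$$|\langle\xi-\hat\theta_{t-1},a\rangle|\le c_t^a\qquad\text{for all }\xi\in\mathcal C_t. \tag{3}$$

**Guess.** Let $\mu_t$ be a point of $\overline{\mathcal M}$ closest to $\hat\theta_{t-1}$ in $\|\cdot\|_{H_{t-1}}$. The *guess* $i_t$ is an answer with $\mu_t\in\mathcal M_{i_t}$. This is the meaning that DMSV (Appendix E.4) give to $i^\star(\hat\theta_{t-1})$, since the estimate may leave $\mathcal M$.

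### 3.2 Algorithms

**Stopping rule.** For both algorithms, $\tau_\delta$ is the first $t$ such that
$$\max_{i\in\mathcal I}\ \min_{\lambda\in\neg i}\ \|\hat\theta_t-\lambda\|_{V_{N_t}}^2\ge2\beta(t,\delta), \tag{4}$$
and $\hat\imath$ is a maximizing answer. The pseudo-code of DMSV outputs the guess $i_{\tau_\delta+1}$ instead. The next lemma, proved in Appendix B, covers both choices.

**Lemma 1.** *With probability at least $1-\delta$, if $\tau_\delta<\infty$ then $\hat\imath=i_{\tau_\delta+1}=i^\star$.*

**Saddle point computation.** In round $t$ the agent plays a distribution $(w_t^{a,i})$ on arm-answer pairs.

- **LinGame-C** obtains it from one AdaHedge learner on $\mathcal A\times\mathcal I$.
- **LinGame** keeps one AdaHedge learner on $\mathcal A$ per answer. It obtains $(w_t^{a,i_t})_a$ from learner $i_t$ and sets $w_t^{a,i}=0$ for $i\ne i_t$.

For each answer $i$, nature replies with a best response
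$$\lambda_t^i\in\arg\min_{\lambda\in\neg i}\ \sum_a w_t^{a,i}\langle\hat\theta_{t-1}-\lambda,a\rangle^2 . \tag{5}$$
In LinGame only $i=i_t$ matters, and the other $\lambda_t^i$ are arbitrary points of $\neg i$.

**Fact 2** (de Rooij et al., 2014, Theorem 6). *For any gain vectors $g_1,\dots,g_n\in[0,\sigma]^k$ and any $p\in\Sigma_k$, the weights $p_1,\dots,p_n$ of AdaHedge satisfy*
$$\sum_{s\le n}\langle p-p_s,g_s\rangle\le\sigma\big(\sqrt{n\log k}+\tfrac43\log k+2\big).$$

This is their bound with each per-round variance bounded by $1/4$, after an affine rescaling to losses in $[0,1]$. The rescaling does not change the weights.

**Optimism.** The optimistic gains are
$$U_t^{a,i}=\max_{\xi\in\mathcal C_t}\ \min\big\{\langle\xi-\lambda_t^i,a\rangle^2,\ b^2\big\}. \tag{6}$$
LinGame-C passes all of them to its learner. LinGame passes $(U_t^{a,i_t})_a$ to learner $i_t$ only. DMSV halve these gains, which has no effect on AdaHedge.

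**Tracking.** Let $w_t^a=\sum_iw_t^{a,i}$. An *item* $u$ is an arm for LinGame and an arm-answer pair for LinGame-C. For an arm or a pair $u$, put $W_t^u=\sum_{s\le t}w_s^u$. Round $t$ selects an item minimizing $N_{t-1}^u-W_t^u$, where $N_{t-1}^u$ counts its earlier selections, and pulls its arm. We need only the following crude estimates, proved in Appendix C.

**Lemma 2.** *Let $B_t=\sum_{s\le t}\sum_aw_s^a(c_s^a)^2$ and $\kappa=1+(K+2)L^2/\eta$. For all $t\ge1$,*
$$\sum_a(W_t^a-N_t^a)_+\le K\qquad\text{and}\qquad B_t\le2\kappa A\,h(t)\log(1+t).$$

We can now state the result. DMSV state it for $\eta\ge2(1+\log A)AL^2+M^2$, and remark that this restriction is inessential.

**Theorem 1.** *For every $\eta>0$, with $\beta$ and $h$ as in (2), LinGame and LinGame-C are $\delta$-correct. For every $\theta\in\mathcal M$, as $\ell=\log(1/\delta)\to\infty$,*
$$\mathbb E_\theta[\tau_\delta]\le T^\star(\theta)\,\ell+O\big(\sqrt\ell\,\log\ell\big).$$
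*In particular, $\limsup_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\le T^\star(\theta)$.*

The proof, in Appendix A, bounds the agent's gain from both sides. If $\theta$ were known, the best response would keep the gain on answer $i$ below $\|\theta-\lambda\|_{V_{W_t}}^2$ for every $\lambda\in\neg i$. Not knowing $\theta$ adds only $2\sqrt{B_t}=O(\log t)$ to the *square root* of this bound. For a wrong answer we may take $\lambda=\theta$, so wrong answers earn almost nothing. For the right answer we take the $\lambda$ that prevents stopping, so it earns at most about $2\beta(t,\delta)$. But an agent that competes with $w_\star$ must earn about $\gamma t$.

## 4 Related Work

**The original proof.** DMSV bound the gain through a chain of substitutions: the final estimate by $\theta$, counts by weights, $\theta$ by the running estimates, and those by optimistic values. Each substitution is made on squared quantities and produces an error term that needs a lemma of its own. The chain is run once per algorithm, and a further argument counts the wrong guesses of LinGame. Their proof also calls on Sion's theorem, a convex reformulation of the game, the concavity of $\log\det$, and a logarithmic tracking bound with a lengthy combinatorial proof.

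We keep their strategy of combining optimism, no regret and best response, which goes back to Degenne, Koolen and Ménard (2019). Lemma 3 below takes the place of both chains and of the gain estimate for wrong guesses, and none of the four auxiliary tools is used. We also avoid their step that projection onto $\mathcal M$ does not increase the distance to $\theta$, which in general requires convexity.

**Later analyses.** The most economical earlier treatment of such sampling rules that we know is by Tirinzoni and Degenne (2022). They isolate a "low information regret" property on a sequence of concentration events. They verify it for the rule of Degenne, Koolen and Ménard, with an estimate constrained to $\mathcal M$ and additive bonuses on the divergences. Their remainder is expressed through a tracking constant, a cumulative bonus and a regret term.

To reach Theorem 1 that way, one would still have to convert the gains (6) into additive bonuses and sum them, handle estimates outside $\mathcal M$, and treat LinGame-C. Working with square roots removes the conversion, and working answer by answer settles the other two points. The triangle inequality at the stopping rule in Appendix A.3 is also a step of their analysis.

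**Other algorithms.** Jedra and Proutière (2020) obtain asymptotic optimality for linear BAI with a lazy Track-and-Stop, and Wang et al. (2021) with Frank–Wolfe sampling. Both rely on forced exploration and on continuity properties of the game. Neither result concerns the algorithms studied here.

**Borrowed devices.** The fact that $\theta\in\neg i$ for wrong $i$ is used by DMSV and by Poiani et al. (2025). The latter also compare directly with fixed optimal weights, in their analysis of Track-and-Stop. The crude tracking argument is that of Garivier and Kaufmann (2016), and summing widths arm by arm is standard for unstructured bandits. Arguing after a random time of finite mean follows Qin et al. (2017).

## 5 Conclusion

The optimality of LinGame and LinGame-C follows from one upper bound and one lower bound on the optimistic gain. Gaussian noise enters only through Fact 1, and AdaHedge only through Fact 2. We have not optimized how the lower-order terms depend on $A$ and $I$. In particular, Lemma 2 pays a factor $A$ where a log-determinant argument pays $d$. Like DMSV, we need $\mathcal M$ to be bounded, since $M$ appears in the algorithms themselves.

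## A Proof for the Sample Complexity

### A.1 Events

The sampling rules do not involve $\delta$, so we let them run forever. Let $S$ be the last round $s$ with $\theta\notin\mathcal C_s$, and $S=0$ if there is none. Fact 1 gives $\mathbb P_\theta(\theta\notin\mathcal C_s)\le s^{-3}$, hence
$$\mathbb E_\theta[S]\le\sum_{s\ge1}s\cdot s^{-3}\le2 .$$
We now argue on a fixed trajectory with $S<\infty$. For $t\ge S$, the gain earned on answer $i$ after round $S$ is
$$G_t^i=\sum_{s=S+1}^t\sum_aw_s^{a,i}\,U_s^{a,i}.$$

### A.2 Analysis under concentration

Both lemmas hold for both algorithms.

**Lemma 3 (upper bound on the gain).** *For all $t\ge S$, $i\in\mathcal I$ and $\lambda\in\neg i$,*
$$\sqrt{G_t^i}\le\|\theta-\lambda\|_{V_{W_t}}+2\sqrt{B_t}.$$

*Proof.* On arrays $f=(f_s^a)$, consider the Euclidean seminorm
$$[f]=\Big(\sum_{s=S+1}^t\sum_aw_s^{a,i}(f_s^a)^2\Big)^{1/2}.$$
By (3) and (6), $\sqrt{U_s^{a,i}}\le|\langle\hat\theta_{s-1}-\lambda_s^i,a\rangle|+c_s^a$. Therefore
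$$\sqrt{G_t^i}\ \le\ \big[\langle\hat\theta_{s-1}-\lambda_s^i,a\rangle\big]+[c]\ \le\ \big[\langle\hat\theta_{s-1}-\lambda,a\rangle\big]+[c]\ \le\ \big[\langle\theta-\lambda,a\rangle\big]+2[c].$$
The first step is the triangle inequality. The second is (5), applied in each round. The third is the triangle inequality again, using (3) with $\xi=\theta$, which is valid for $s>S$. Finally, $w_s^{a,i}\le w_s^a$ gives $[\langle\theta-\lambda,a\rangle]\le\|\theta-\lambda\|_{V_{W_t}}$ and $[c]^2\le B_t$. ∎

**Lemma 4 (lower bound on the gain).** *Let $\rho_t=b^2\big(\sqrt{t\log K}+\frac43\log K+2+S\big)$. For all $t\ge S$,*
$$\gamma(t-S)\le G_t^{i^\star}+4\sum_{i\ne i^\star}G_t^i+4I\rho_t .$$

*Proof.* The gains lie in $[0,b^2]$, so discarding the first $S$ rounds raises a learner's regret by at most $b^2S$. By Fact 2, each learner thus has regret at most $\rho_t$ over the rounds of $(S,t]$ in which it plays.

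Let $v_s^i=\sum_aw_\star^aU_s^{a,i}$ be the gain of $w_\star$ on answer $i$. The clipping in (6) is inactive for $\xi\in\overline{\mathcal M}$, so
$$\|\xi-\lambda_s^i\|_{V_{w_\star}}^2\le v_s^i\qquad\text{for all }\xi\in\mathcal C_s\cap\overline{\mathcal M}. \tag{7}$$
Taking $\xi=\theta$ and using (1) gives $v_s^{i^\star}\ge\gamma$ for all $s>S$.

For LinGame-C, compare the learner with the distribution that plays $w_\star$ on answer $i^\star$. This gives $\gamma(t-S)\le\sum_iG_t^i+\rho_t$, which implies the claim.

For LinGame, consider a round $s>S$ with $i_s=i\ne i^\star$. The point $\mu_s$ lies in $\mathcal M_i\subseteq\neg i^\star$. It also lies in $\mathcal C_s$, being at least as close to the center as $\theta$ is. By (1) and (7),
$$\sqrt\gamma\le\|\theta-\mu_s\|_{V_{w_\star}}\le\|\theta-\lambda_s^i\|_{V_{w_\star}}+\|\mu_s-\lambda_s^i\|_{V_{w_\star}}\le2\sqrt{v_s^i}.$$
Let $n^i$ be the number of rounds of $(S,t]$ with guess $i$. Comparing each learner with $w_\star$ gives $\gamma n^{i^\star}\le G_t^{i^\star}+\rho_t$, and $\gamma n^i\le4(G_t^i+\rho_t)$ for $i\ne i^\star$. Summing over $i$ concludes. ∎

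### A.3 Proof of Theorem 1

**A pathwise bound.** Let $S\le t<\tau_\delta$. Since (4) fails at time $t$, some $\lambda\in\neg i^\star$ has $\|\hat\theta_t-\lambda\|_{V_{N_t}}^2\le2\beta(t,\delta)$. Since $\theta\in\mathcal C_{t+1}$, we also have $\|\hat\theta_t-\theta\|_{V_{N_t}}^2\le2h(t+1)$. By the first part of Lemma 2 and the triangle inequality,
$$\|\theta-\lambda\|_{V_{W_t}}\le\|\theta-\lambda\|_{V_{N_t}}+b\sqrt K\le\sqrt{2\beta(t,\delta)}+\sqrt{2h(t+1)}+b\sqrt K .$$
Apply Lemma 3 to $i^\star$ with this $\lambda$. Apply it also to each $i\ne i^\star$ with the point $\theta\in\neg i$, which gives $G_t^i\le4B_t$. Lemma 4 then reads
$$\gamma(t-S)\le\Big(\sqrt{2\beta(t,\delta)}+\sqrt{2h(t+1)}+b\sqrt K+2\sqrt{B_t}\Big)^2+16IB_t+4I\rho_t . \tag{8}$$
For $t<S$ the left side is negative, so (8) holds for all $0\le t<\tau_\delta$.

By (2) and Lemma 2, the sum in parentheses is at most $\sqrt{2\ell}+O(\log(e+t))$. The last two terms are $O(\sqrt{1+t}+S)$. Expand the square, divide by $\gamma$, and use $2/\gamma=T^\star(\theta)$ to get
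$$t\le T^\star(\theta)\,\ell+C\big(\varphi(t)+S\big),\qquad\varphi(x)=\sqrt\ell\,\log(e+x)+\sqrt{1+x}. \tag{9}$$
The constant $C$ depends only on $d,A,I,L,M,\eta$ and $\gamma$.

**Taking expectations.** Condition (4) fails at $t=0$, so $\tau_\delta\ge1$. Fix $n\ge1$, apply (9) to $t=\min(\tau_\delta,n)-1$, and let $m<\infty$ be the mean of this variable. As $\varphi$ is concave and $\mathbb E_\theta[S]\le2$, Jensen's inequality gives
$$m\le T^\star(\theta)\,\ell+C\big(\varphi(m)+2\big). \tag{10}$$
Since $C\sqrt\ell\log(e+m)\le\ell+C^2\log^2(e+m)$, the last term of (10) is at most $\ell+m/2+C'$, with $C'$ depending only on $C$. Hence $m\le\bar m:=2(T^\star(\theta)+1)\ell+2C'$. Insert this bound in the right side of (10) and let $n\to\infty$:
$$\mathbb E_\theta[\tau_\delta]\le1+T^\star(\theta)\,\ell+C\big(\varphi(\bar m)+2\big)=T^\star(\theta)\,\ell+O\big(\sqrt\ell\log\ell\big).$$
The middle expression is finite for every $\delta\in(0,1)$, so $\tau_\delta<\infty$ almost surely. Together with Lemma 1, this proves $\delta$-correctness. ∎

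**Remark.** In BAI, one may prefer to sample with the empirical best arm as the guess $i_s$, without projecting, and to output $\hat\imath$. The proof still applies. Let $\Delta\le b$ be the gap between the two best arms under $\theta$. By (3), a wrong guess at $s>S$ forces $c_s^a\ge\Delta/2$ for some arm $a$. As $\langle\xi,a\rangle$ sweeps an interval of length $2c_s^a$ over $\mathcal C_s$, we get $U_s^{a,i_s}\ge\Delta^2/4$. Comparing the learners of wrong answers with uniform weights yields Lemma 4 with $\max(1,4A\gamma/\Delta^2)$ in place of $4$.

## B Concentration Results

*Proof of Lemma 1.* Work on the event of Fact 1 and suppose $t=\tau_\delta<\infty$. By (4), every $\lambda\in\neg\hat\imath$ satisfies
$$\|\hat\theta_t-\lambda\|_{H_t}^2\ge2\beta(t,\delta)>\|\hat\theta_t-\theta\|_{H_t}^2\ge\|\hat\theta_t-\mu_{t+1}\|_{H_t}^2 .$$
So neither $\theta$ nor $\mu_{t+1}$ belongs to $\neg\hat\imath$. Hence $i^\star=\hat\imath=i_{t+1}$. ∎

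## C Tracking

*Proof of Lemma 2.* The numbers $N_{t-1}^u-W_t^u$ sum to $-1$ over the items, so the selected item has $N_t^u-W_t^u<1$. For the other items, $N^u-W^u$ does not increase in round $t$. By induction, $N_t^u-W_t^u\le1$ for all items and all $t$. These differences sum to zero and there are at most $K$ items, so
$$\sum_a(W_t^a-N_t^a)_+\le\sum_u(W_t^u-N_t^u)_+=\sum_u(N_t^u-W_t^u)_+\le K.$$

For the second claim, let $x=\|a\|_{H_{s-1}^{-1}}^2$. From $H_{s-1}\succeq\eta I_d$ we get $x\le L^2/\eta$. Evaluating $H_{s-1}\succeq N_{s-1}^aaa^\top$ at the vector $H_{s-1}^{-1}a$ gives $N_{s-1}^ax\le1$. The first claim at time $s-1$ gives $1+W_s^a\le N_{s-1}^a+K+2$. Together these yield $(1+W_s^a)\,x\le\kappa$, and so
$$B_t\le2\kappa h(t)\sum_a\sum_{s\le t}\frac{W_s^a-W_{s-1}^a}{1+W_s^a}\le2\kappa h(t)\sum_a\int_0^{W_t^a}\frac{dy}{1+y}\le2\kappa A\,h(t)\log(1+t).\qquad∎$$
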